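\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{Sharp Asymptotics and Lower Deviations for Global Suprema of Band-Limited Spherical Random Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the supremum $M$ of a centred, unit variance, isotropic Gaussian field on $S^2$ with arbitrary weights on the multipoles in $[L/2,2L]$, as $L\to\infty$. We find the exact asymptotics of $-\log\PP\{M\le u\}$ for diverging levels $u$ above a threshold set by an effective dimension of the field. For needlet fields with a fixed smooth window and a power-law spectrum, this covers every diverging level. For flat spectra on $o(L)$ multipoles, including random spherical harmonics, the threshold $u_c$ is sharp. We find the different asymptotics that holds below it, leaving out only the levels $u_c+O(1/u_c)$. Along dyadic bands we deduce that $M/\sqrt{4\log L}\to1$ in mean and almost surely, together with Gumbel fluctuations and exact almost sure second order terms. The proofs rest on relative entropy and on convex duality for the F\"ollmer drift.

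\begin{itemize}
\item Keywords and Phrases: Spherical Random Fields, Suprema, Large Deviations, Relative Entropy, Almost Sure Convergence
\item AMS Classification: 60G60; 60G70, 60F10, 60F15, 42C15
\end{itemize}
\end{abstract}

\section{Introduction}

The probability that a smooth Gaussian field exceeds a high level is known with great accuracy (\cite{RFG}, \cite{AW}). Much less is known when the frequency of the field grows, so that the level is typically exceeded many times. We consider this problem on the unit sphere. Let
\[
T(x)=\sum_{\ell}\sum_{m=-\ell}^{\ell}a_{\ell m}Y_{\ell m}(x),\qquad \E|a_{\ell m}|^2=C_\ell ,
\]
be a centred isotropic Gaussian field on $S^2$. Given real windows $b_j$ supported in $[\frac12,2]$, put $\ell_j:=2^j$ and
\[
\beta_j(x):=\sum_{\ell,m}b_j\Big(\frac{\ell}{\ell_j}\Big)a_{\ell m}Y_{\ell m}(x),\qquad
\widetilde\beta_j:=\frac{\beta_j}{\sqrt{\E\beta_j^2}},\qquad M_j:=\sup_{S^2}\widetilde\beta_j .
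\]
The needlet case is that of a fixed smooth window $b_j=b\not\equiv0$ and $C_\ell\asymp\ell^{-\alpha}$, $\alpha>2$. In this case, with $\ell^\alpha C_\ell$ a rational function, Marinucci and Vadlamani \cite{MV} proved that the limit points of $\E M_j/\sqrt{4\log\ell_j}$ lie in $[1,\gamma_1]$, and that those of $M_j/\sqrt{4\log\ell_j}$ lie almost surely in $[1,\gamma_2]$, for unspecified constants $\gamma_1,\gamma_2$. Bounds of the same order for random waves on manifolds are given in \cite{BL}, \cite{CH}.

We shall work with a general centred Gaussian field $f$ with covariance
\begin{equation}\label{model}
\rho(x,y)=\sum_{L/2\le\ell\le2L}w_\ell P_\ell(\langle x,y\rangle),\qquad w_\ell\ge0,\quad\sum_\ell w_\ell=1,
\end{equation}
where $P_\ell$ are the Legendre polynomials. The field $\widetilde\beta_j$ has this form with $L=\ell_j$, and a single nonzero weight gives a random spherical harmonic. Three parameters will matter:
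\[
\lambda:=\sum_\ell w_\ell\frac{\ell(\ell+1)}2,\qquad q:=\sum_{\ell\text{ odd}}w_\ell,\qquad D:=\min_{\ell:\,w_\ell>0}\frac{2\ell+1}{w_\ell}.
\]
Here $\lambda\asymp L^2$ is the second spectral moment, $1-2q$ is the correlation of antipodal points, and $D\in[L,9L^2]$ is an effective dimension. With $\phi,\Phi$ the standard Gaussian density and distribution function, set, for $u>0$,
\[
M:=\sup_{S^2}f,\qquad H(u):=-\log\PP\{M\le u\},\qquad \Lambda(u):=2\lambda u\phi(u)\Phi(u\sqrt q).
\]
The factor $2\lambda u\phi(u)$ is the leading term of the expected Euler characteristic of $\{f\ge u\}$. The factor $\Phi(u\sqrt q)\in[\frac12,1]$ prevents antipodal peaks from being counted twice; it is of the type found by H\"usler and Reiss \cite{HR} for strongly correlated Gaussian pairs.

If high peaks formed a Poisson process, $H$ would be close to $\Lambda$; see \cite{Col} for the use of this heuristic in cosmology. For stationary Euclidean fields, Poisson and Gumbel limits are classical \cite{Pit}. The closest recent work is by Beliaev and Hegde \cite{BH}, who prove Poisson convergence of high local maxima for a class including the random plane wave. For the planar Bargmann--Fock field they also obtain a total variation error $O(e^{-cu^2})$. Such additive errors do not determine $H(u)$ when the expected number of peaks is a power of $L$. For probabilities this small there are general inequalities, such as that of Paouris and Valettas \cite{PV}, and lower bounds from the Gaussian correlation inequality, as in \cite[Proposition 2.22]{FFM}. We are not aware of exact asymptotics of $H$ in this range for the fields (\ref{model}).

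Our first result sharpens the theorem of \cite{MV} and removes its assumptions on the window and the spectrum. Let $\lambda_j,q_j$ be the parameters of $\widetilde\beta_j$, and put
\[
s_j:=\sqrt{2\log\lambda_j},\qquad m_j:=s_j+\frac{\log\big(\sqrt{2/\pi}\,s_j\,\Phi(s_j\sqrt{q_j})\big)}{s_j},\qquad X_j:=s_j(M_j-m_j).
\]

\begin{theorem}\label{T1}
Assume only that $\E\beta_j^2>0$ for all large $j$. Then $X_j$ converges in law, and with all moments, to the Gumbel distribution $\exp(-e^{-t})$. Thus, with $\gamma_E$ denoting Euler's constant,
\[
\E M_j=m_j+\frac{\gamma_E+o(1)}{s_j},\qquad \operatorname{Var}M_j\sim\frac{\pi^2}{24\log\ell_j}.
\]
Almost surely,
\begin{equation}\label{as1}
\limsup_j\frac{X_j}{\log j}=1,\qquad\liminf_j\,(X_j+\log\log j)=0,
\end{equation}
and consequently
\begin{equation}\label{as2}
\liminf_j\frac{M_j^2-4\log\ell_j}{\log\log\ell_j}=1,\qquad\limsup_j\frac{M_j^2-4\log\ell_j}{\log\log\ell_j}=3.
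\end{equation}
In particular, one can take $\gamma_1=\gamma_2=1$.
\end{theorem}

The convergence in law is a spherical counterpart of the Euclidean results just quoted. We derive Theorem \ref{T1} from a statement that reaches far beyond the Gumbel range. From now on, limits are taken along arbitrary sequences of weights and levels with $L\to\infty$.

\begin{theorem}\label{T2}
For any fields of the form (\ref{model}), if $u\to\infty$ and $u^4\Lambda(u)/D\to0$, then
\[
\PP\{M\le u\}=\exp\{-(1+o(1))\Lambda(u)\}.
\]
\end{theorem}

In the needlet case $D\asymp L^2$ and $q$ is bounded away from zero. Hence $H(u)\sim2\lambda u\phi(u)$ whenever $u\to\infty$, however slowly.

For narrow bands the second condition of Theorem \ref{T2} marks a transition. Call the spectrum \emph{flat} if every nonzero weight equals $(2\ell+1)/D$. Then $D$ is the dimension of the space in which $f$ lives. If $D=o(L^2)$, the equation $u^4\Lambda(u)=D$ has, for large $L$, a unique solution $u_c>3$, and $u_c\sim\sqrt{2\log(L^2/D)}$. Let
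\[
I(r):=\tfrac12(r^2-1)-\log r,\qquad0<r\le1.
\]

\begin{theorem}\label{T3}
Let the spectrum be flat, with $D=o(L^2)$, and let $u>0$.

(i) If $u_c(u-u_c)\to+\infty$, then $H(u)\sim\Lambda(u)$.

(ii) If $u_c(u-u_c)\to-\infty$, then $H(u)\sim D\,I(u/u_c)$. If in addition $u\ge1$, then $H(u)=o(\Lambda(u))$.
\end{theorem}

The quantity $DI(r)$ is the entropy cost of shrinking the whole field by the factor $r$. Below $u_c$ this is cheaper than removing the peaks one at a time. For example, for a random spherical harmonic of degree $\ell$ and fixed $a>0$,
\[
H\big(a\sqrt{4\log\ell}\big)\sim
\begin{cases}
\vartheta_\ell\,a\sqrt{\tfrac2\pi\log\ell}\;\ell^{\,2(1-a^2)}, & a>1/\sqrt2,\\[4pt]
\big(2a^2-1-\log(2a^2)\big)\,\ell, & a<1/\sqrt2,
\end{cases}
\]
where $\vartheta_\ell=1$ for odd $\ell$ and $\vartheta_\ell=\frac12$ for even $\ell$. For fixed $u>0$ we get $H(u)\sim\ell\log\log\ell$. We do not determine the exact asymptotics in the window $u=u_c+O(1/u_c)$.

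Upper bounds on $H$ are established in Section 2 and lower bounds in Section 3. The theorems are deduced in Section 4.

\section{Relative Entropy and Upper Bounds}

Our aim here is to prove the following.

\begin{proposition}\label{up}
(a) If $u\to\infty$ and $u^2\Lambda(u)/D\to0$, then $H(u)\le(1+o(1))\Lambda(u)$.

(b) In the setting of Theorem \ref{T3}(ii), $H(u)\le(1+o(1))DI(u/u_c)$.
\end{proposition}

We first fix some notation. The letters $c,C$ denote positive constants that do not depend on $L$, the weights or the level. Direct computation gives
\begin{equation}\label{elem}
\frac1y\le\frac{\Lambda'(y)}{\Lambda(y)}+y\le\frac2y,\qquad(1-r)^2\le I(r)\le\frac{(1-r)^2}r .
\end{equation}

Let $\mathcal H=\bigoplus_{w_\ell>0}\R^{2\ell+1}$, with standard Gaussian measure $\gamma$. Using real spherical harmonics, put $k_x:=(\sqrt{4\pi w_\ell/(2\ell+1)}\,Y_{\ell m}(x))_{\ell,m}$. Then $\rho(x,y)=\langle k_x,k_y\rangle$, and we may take $f(x)=\langle G,k_x\rangle$ with $G\sim\gamma$. The group $SO(3)$ acts orthogonally on $\mathcal H$, with $Rk_x=k_{Rx}$ and with no nonzero invariant vector.

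Call $v\in\mathcal H$ \emph{regular} if its components satisfy $|v_\ell|^2\le Cw_\ell$. Examples are $k_x$ and the entries of $\lambda^{-1/2}\nabla k_x$ and $\lambda^{-1}\nabla^2k_x$ in an orthonormal frame. For regular $v$ and any $h\in\mathcal H$, Schur's orthogonality relations give
\begin{equation}\label{schur}
\int_{SO(3)}\langle h,Rv\rangle^2dR=\sum_\ell\frac{|h_\ell|^2|v_\ell|^2}{2\ell+1}\le\frac{C|h|^2}D .
\end{equation}

The set $K_u:=\{h:\langle h,k_x\rangle\le u\text{ for all }x\}=uK_1$ is convex, and $\gamma(K_u)=e^{-H(u)}$. By scaling, $H$ is smooth on $(0,\infty)$. Write $\Ent$ for relative entropy with respect to the standard Gaussian measure. Every law carried by $K_u$ has entropy at least $H(u)$, with equality for $\mu_u:=\gamma(\cdot\,|K_u)$. The law $\mu_u$ is rotation invariant, hence centred.

We shall use F\"ollmer's representation of the entropy, see \cite[Proposition 1, Theorem 2 and Lemma 10]{Leh}. If $B$ is a standard Brownian motion on a filtered probability space and $U$ is an adapted drift, the law $\mu$ of $B_1+\int_0^1U_tdt$ satisfies
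\begin{equation}\label{fol}
\Ent(\mu)\le\frac12\,\E\int_0^1|U_t|^2dt .
\end{equation}
Moreover, every $\mu$ of finite entropy has such a representation with equality in (\ref{fol}). We also use Pr\'ekopa's theorem \cite{Pre} that marginals of log-concave functions are log-concave, and the following Gaussian variant of an inequality of Fradelizi \cite{Fra}.

\begin{lemma}\label{dens}
Let $Z$ be a centred random vector in $\R^n$ with a bounded log-concave density $g$ with respect to the standard Gaussian measure, and let $\mathcal E$ be the relative entropy of its law. Then
\[
n-\E|Z|^2\le2\sqrt{n\mathcal E},\qquad\log\sup g\le\mathcal E+2\sqrt{n\mathcal E}.
\]
\end{lemma}

\begin{proof}
Put $s=\E|Z|^2/n$. The entropy of $Z$ relative to $N(0,s\,\mathrm{Id})$ is nonnegative, so $\mathcal E\ge\frac n2(s-1-\log s)$. For $s\le1$ this is at least $\frac n4(1-s)^2$, which gives the first claim.

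Now let $g(y)>0$, $0<t<1$, and let $\phi_n$ be the standard Gaussian density. Substituting $(1-t)z+ty$ for the variable in $\int g\phi_n=1$ and using log-concavity,
\[
1\ge(1-t)^ng(y)^t\,\E\Big[g(Z)^{-t}\,\frac{\phi_n((1-t)Z+ty)}{\phi_n(Z)}\Big].
\]
Take logarithms, apply Jensen's inequality, divide by $t$ and let $t\to0$. Since $\E Z=0$, this yields $\log g(y)\le\mathcal E+n-\E|Z|^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{up}]
(a) \emph{Regularization.} For $h$ in the span of the harmonics with degrees in $[L/2,2L]$, the function $h\mapsto\PP\{\sup(f+h)\le u\}$ is log-concave and rotation invariant. Every orbit has barycentre $0$, so the function is largest at $0$.

Fix $\varepsilon\in(0,1)$. Let $f'$ be an independent field of the form (\ref{model}) with equal weights on the whole band, and put
\[
\widehat f:=\frac{f+\varepsilon f'/u}{\sqrt{1+\varepsilon^2/u^2}},\qquad\widehat u:=\frac u{\sqrt{1+\varepsilon^2/u^2}} .
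\]
Conditioning on $f'$ shows that $H(u)\le\widehat H(\widehat u)$. Also $\widehat D\ge cD$, $\widehat\lambda\sim\lambda$ and $\widehat u\sqrt{\widehat q}\le u\sqrt q+\varepsilon$, whence
\[
\widehat\Lambda(\widehat u)\le(1+\varepsilon+o(1))e^{\varepsilon^2/2}\Lambda(u).
\]
As $\varepsilon$ is arbitrary, it suffices to prove (a) when $w_\ell\ge c/(u^2L)$ on the whole band. Constants may now depend on $\varepsilon$.

Fix $x$ and consider
\[
J:=\big(f(x),f(-x),\lambda^{-1/2}\nabla f(x),\lambda^{-1}\nabla^2f(x)\big)\in\R^7 .
\]
We claim that $\operatorname{Cov}J\ge cu^{-2}\,\mathrm{Id}$ for large $L$. By invariance under rotations about $x$, the gradient, the traceless Hessian and the triple $(f(x),f(-x),\Delta f(x))$ are mutually uncorrelated. The first two have scalar covariance matrices, of orders $L^2$ and $L^4$. For the triple,
\[
\operatorname{Var}\Big(c_1f(x)+c_2f(-x)+c_3\frac{\Delta f(x)}{L^2}\Big)=\sum_\ell w_\ell\Big(c_1+(-1)^\ell c_2-\frac{\ell(\ell+1)}{L^2}c_3\Big)^2 .
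\]
With equal weights this converges to the positive definite form $c_2^2+\frac23\int_{1/2}^2(c_1-c_3t^2)^2dt$. The claim follows.

\emph{One-point marginals.} Write $J_i=\langle G,v_i\rangle$, with $v_i$ regular. Let $\Pi_R$ be the orthogonal projection onto the span of $Rv_1,\dots,Rv_7$. By the claim,
\[
|\Pi_Rh|^2\le Cu^2\sum_i\langle h,Rv_i\rangle^2 .
\]
For $y>0$, the entropy $\mathcal E_y$ of the image of $\mu_y$ under $\Pi_R$ does not depend on $R$. We bound it as in Lehec's proof of the Brascamp--Lieb inequality \cite{Leh}. Let $U$ be an optimal drift for $\mu_y$, apply (\ref{fol}) to $\Pi_RB$ and $\Pi_RU$, and average over $R$. By (\ref{schur}),
\[
\mathcal E_y\le Cu^2H(y)/D .
\]
For $R=\mathrm{Id}$ the image measure is centred, and its density $\PP\{M\le y\,|\,J\}/\PP\{M\le y\}$ is bounded and log-concave. Lemma \ref{dens} therefore gives
\begin{equation}\label{cond}
\PP\{M\le y\,|\,J\}\le(1+o(1))\PP\{M\le y\},
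\end{equation}
uniformly over all values of $J$ and all $y$ with $H(y)\le2\Lambda(u)$.

\emph{A differential inequality.} Take such a $y$, with $y\ge u$. The maximum of $f$ is attained at a critical point. By the Kac--Rice formula (\cite[Chapter 6]{AW}; in finite dimension it follows from the area formula, for any nonnegative Borel weight), $\PP\{y-\delta<M\le y\}$ is at most
\[
\frac{4\pi}{2\pi\lambda}\int_{y-\delta}^y\E\Big[|\det\nabla^2f(x)|\,\one_{\{f(-x)\le y\}}\one_{\{M\le y\}}\,\Big|\,f(x)=z,\nabla f(x)=0\Big]\phi(z)dz .
\]
Given $f(x)=z$ and $\nabla f(x)=0$, the Hessian has mean $-\lambda z\,\mathrm{Id}$ and entries of variance $O(\lambda^2)$, while $f(-x)\sim N((1-2q)z,4q(1-q))$. Condition further on $J$, use (\ref{cond}), divide by $\delta\,\PP\{M\le y\}$ and let $\delta\to0$. We obtain, uniformly in $y$,
\[
-H'(y)\le(1+o(1))\,2\lambda y^2\phi(y)\,\Phi\Big(y\sqrt{\tfrac q{1-q}}\Big)=-(1+o(1))\Lambda'(y).
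\]
The last step uses (\ref{elem}) and the fact that $\Phi(y\sqrt{q/(1-q)})-\Phi(y\sqrt q)\to0$ as $y\to\infty$, uniformly in $q$.

Let $y_*:=\inf\{y\ge u:H(y)\le2\Lambda(u)\}$. Since $H$ decreases to $0$, integration over $[y_*,\infty)$ gives $H(y_*)\le(1+o(1))\Lambda(u)$. By continuity of $H$ this forces $y_*=u$ for large $L$, and (a) is proved.

(b) Put $r=u/u_c$, so that $u_c^2(1-r)\to\infty$. By (a), $H(u_c)\le2D/u_c^4$ for large $L$. If $Z\sim\mu_{u_c}$, then $rZ\in K_u$. We compute the entropy of $rZ$ by a change of variables, and apply Lemma \ref{dens} with $n=\dim\mathcal H=D$:
\begin{align*}
H(u)&\le H(u_c)+DI(r)+\tfrac12(1-r^2)(D-\E|Z|^2)\\
&\le DI(r)+CD\big(u_c^{-4}+(1-r)u_c^{-2}\big).
\end{align*}
The last term is $o(D(1-r)^2)$, hence $o(DI(r))$ by (\ref{elem}).
\end{proof}

\section{Duality and Lower Bounds}

We now show that the bounds of Section 2 are attained.

\begin{proposition}\label{low}
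(a) If $u\to\infty$ and $u^4\Lambda(u)/D\to0$, then $H(u)\ge(1-o(1))\Lambda(u)$.

(b) In the setting of Theorem \ref{T3}(ii), $H(u)\ge(1-o(1))DI(u/u_c)$.
\end{proposition}

Let $B$ be a standard Brownian motion in $\mathcal H$, and put $f_t(x):=\langle B_t,k_x\rangle$. Let $B^t$ agree with $B$ up to time $t$ and continue independently afterwards. A superscript $t$ on a functional of $B$ means that it is evaluated at $B^t$. We write $dx$ for surface measure.

The next lemma is an instance of weak duality in convex stochastic control, which goes back to Bismut \cite{Bis}. Like Janson's inequality \cite{Jan}, it bounds an exponentially small probability by one- and two-point quantities.

\begin{lemma}\label{dual}
Let $\nu(x)\ge0$ be a bounded measurable function of $x$ and of the path $B$. For all $u>0$ we have $H(u)\ge\mathcal A-\frac12\mathcal B$, where
\[
\mathcal A:=\int\E[\nu(x)(f_1(x)-u)]dx,\qquad\mathcal B:=\int_0^1\!\!\iint\rho(x,y)\E[\nu(x)\nu^t(y)]\,dx\,dy\,dt .
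\]
\end{lemma}

\begin{proof}
Choose $B,U$ and a filtration $(\mathcal F_t)$ giving equality in (\ref{fol}) for $\mu_u$. Put $Y=\int\nu(x)k_xdx$ and $Y_t=\E[Y|\mathcal F_t]$, so that $\mathcal B=\int_0^1\E|Y_t|^2dt$. Since $B_1+\int_0^1U_tdt\in K_u$ and $\nu\ge0$,
\[
\mathcal A\le-\int_0^1\E\langle Y,U_t\rangle dt=-\int_0^1\E\langle Y_t,U_t\rangle dt\le\tfrac12\mathcal B+H(u).
\]
\end{proof}

To choose $\nu$ we first solve the problem for a single peak. Let $\Q$ be the $\sigma$-finite law of $Z_\tau=Z_0-\tau+W_\tau$, $\tau\ge0$, where $Z_0$ has density $e^{-z}$ on $\R$ and $W$ is an independent standard Brownian motion (compare \cite{BR}). Let $p_\tau$ be the $N(0,\tau)$ density. The identity
\[
e^{-z}p_\tau(y-z+\tau)=e^{-y-\tau/2}p_\tau(z-y)
\]
shows that $Z_\tau$ has density $e^{-y-\tau/2}$, and that $Z$ evolves as a standard Brownian motion when $\tau$ \emph{decreases}. For a bounded functional $\xi$ put
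\[
\xi_\tau:=\Q[\xi\,|\,Z_\sigma,\ \sigma\ge\tau],\qquad\mathcal D(\xi):=\Q[\xi Z_0]-\frac12\int_0^\infty\Q[\xi_\tau^2]d\tau .
\]

\begin{lemma}\label{peak}
For every $\varepsilon>0$ there are $0=\tau_0<\dots<\tau_n$ and a nonnegative $\psi\in C_c^\infty(\R^{n+1})$ such that $\xi=\psi(Z_{\tau_0},\dots,Z_{\tau_n})$ satisfies $\mathcal D(\xi)>1-\varepsilon$.
\end{lemma}

\begin{proof}
Fix $A\ge1$, and consider functionals $\xi$ of $(Z_\tau)_{\tau\le A}$ that vanish off the set $\Omega_A:=\{-2A<Z_A<0\}$. This set has finite measure, and $Z_0$ is square integrable on it. By Minkowski's inequality, convolution with $p_\sigma$ has norm at most $e^{\sigma/8}$ on $L^2(e^{-z}dz)$. Hence $\Q[\xi_{A+\sigma}^2]\le e^{-\sigma/4}\Q[\xi_A^2]$, and
\begin{equation}\label{tail}
\int_A^\infty\Q[\xi_\tau^2]d\tau\le4\,\Q[\xi_A^2].
\end{equation}
Thus $\mathcal D$ is continuous for the $L^2(\Q)$ norm on this class. Functionals of the required form are dense among its nonnegative elements, so it suffices to find any bounded $\xi\ge0$ in the class with $\mathcal D(\xi)>1-\varepsilon$.

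Let $F$ be smooth and convex, zero on $(-\infty,0]$, positive on $(0,\infty)$ and affine near $+\infty$. The function $V(\tau,\cdot):=-\log(p_\tau*e^{-F})$ solves $V_\tau=\frac12(V_{zz}-V_z^2)$, and $V_z,V_{zz}$ are bounded. Solve
\[
\widetilde Z_\tau=Z_\tau-\int_\tau^AV_z(\sigma,\widetilde Z_\sigma)d\sigma,\qquad0\le\tau\le A,
\]
and put $\xi:=\one_{\Omega_A}F'(\widetilde Z_0)$. By It\^o's formula, $V_z(\tau,\widetilde Z_\tau)$ is a martingale as $\tau$ decreases, so it equals $\xi_\tau$ on $\Omega_A$. It\^o's formula also gives, on $\Omega_A$,
\[
V(A,Z_A)=\Q\Big[F(\widetilde Z_0)+\frac12\int_0^A\xi_\tau^2d\tau\,\Big|\,Z_A\Big].
\]
Now $Z_0=\widetilde Z_0+\int_0^A\xi_\tau d\tau$ on $\Omega_A$, $\Q[\xi\xi_\tau]=\Q[\xi_\tau^2]$, and $zF'(z)\ge F(z)$. With (\ref{tail}) we conclude that
\[
\mathcal D(\xi)\ge\int_{-2A}^0\big(V(A,z)-2V_z(A,z)^2\big)e^{-z-A/2}dz .
\]

Replace $F$ by $NF$ and let $N\to\infty$. Then $V(A,\cdot)$ converges in $C^1[-2A,0]$ to $-\log\Phi(-z/\sqrt A)$. On this interval the limit is at least $\Phi(z/\sqrt A)$, and its derivative lies in $[0,e^{-z^2/(2A)}]$. The limit of our lower bound is therefore at least
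\[
\Q\{Z_0>0,\ -2A<Z_A<0\}-2\sqrt{\pi A}\,e^{-A/4}.
\]
This tends to $1$ as $A\to\infty$, because $\Q\{Z_0>0\}=1$ and $Z_A=Z_0-A+W_A$.
\end{proof}

We also need some bounds on the covariance. Let $\theta\in[0,\pi/2]$ be the distance from $y$ to $\{x,-x\}$. Then, for all $\delta>0$,
\begin{equation}\label{cov}
1-|\rho(x,y)|\ge c\min(1,L^2\theta^2),\qquad\iint\one_{\{|\rho|>\delta\}}\,dx\,dy\le\frac C{\delta^4L^2}.
\end{equation}
The second bound follows from Bernstein's inequality $|P_\ell(\cos\theta)|\le\sqrt{2/(\pi\ell\sin\theta)}$ \cite[Theorem 7.3.3]{Sze}. This inequality also gives $|P_\ell(\cos\theta)|\le\sqrt{2/\pi}$ when $\ell\sin\theta\ge1$. Otherwise $\ell\theta\le\pi/2$. Since $P_\ell(\cos\theta)$ is a convex combination of the functions $\cos n\theta$, $0\le n\le\ell$ \cite[Section 4.9]{Sze}, in which $n^2$ has mean $\ell(\ell+1)/2$, we then have $0\le P_\ell(\cos\theta)\le1-\ell^2\theta^2/6$. The first bound follows.

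\medskip
\begin{proof}[Proof of Proposition \ref{low}]
(a) Passing to a subsequence, assume that $u\sqrt q\to\kappa\in[0,\infty]$. Put $\Lambda_0:=2\lambda u\phi(u)$, so that $\Lambda(u)\sim\Phi(\kappa)\Lambda_0$.

\emph{The test function.} Take $\psi,\xi$ from Lemma \ref{peak}. Let $\chi$ be a smooth, radial, compactly supported probability density on $\R^2$. If $\kappa>0$, let $\eta:\R\to[0,1]$ be smooth, zero on $(-\infty,0]$ and equal to one near $+\infty$. If $\kappa=0$, let $\eta\equiv\frac12$. Constants may depend on these choices. Define
\begin{gather*}
\Gamma(x):=\lambda^{-1/2}\nabla f_1(x),\qquad\Theta(x):=u(f_1(x)-f_1(-x)),\\
Z_\tau(x):=u\big(f_{1-\tau/u^2}(x)-u\big)+\tfrac12|\Gamma(x)|^2,\\
\Xi(x):=\psi\big(Z_{\tau_0}(x),\dots,Z_{\tau_n}(x)\big)\,\chi(\Gamma(x))\,\eta(\Theta(x)).
\end{gather*}
We apply Lemma \ref{dual} to $\nu=\lambda u^3\Xi$. The two terms are computed by the usual rescaling and comparison arguments for high peaks (see \cite{Pit}). Note that $\Xi(x)$ vanishes unless $|f_1(x)-u|\le C/u$. In particular $\E\,\Xi(x)\le C\phi(u)/u$.

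\emph{The term $\mathcal A$.} The density of $(Z_0(x),\Gamma(x))$ at $(z,g)$ is
\begin{equation}\label{jd}
(1+o(1))\frac{\phi(u)}{2\pi u}e^{-z},
\end{equation}
locally uniformly. Condition on $(Z_0(x),\Gamma(x))=(z,g)$. The bridge $B_t-tB_1$ is independent of $B_1$, so $(Z_\tau(x))_\tau$ converges in finite-dimensional distributions to $(z-\tau+W_\tau)_\tau$. Independently of this process, $\Theta(x)$ has law $N(2quf_1(x),4u^2q(1-q))$. It converges in law to $\Theta\sim N(2\kappa^2,4\kappa^2)$, where $\Theta=+\infty$ if $\kappa=\infty$. Since $u(f_1(x)-u)=z-\frac12|g|^2$, we obtain
\begin{equation}\label{A}
\frac{\mathcal A}{\Lambda_0}\to\E[\eta(\Theta)]\;\Q[\xi(Z_0-c_\chi)],\qquad c_\chi:=\frac12\int|g|^2\chi(g)dg .
\end{equation}

\emph{The term $\mathcal B$: distant pairs.} The variable $\Xi(x)$ is a smooth function, with bounded gradient, of the Gaussian vector
\[
\big((uf_{1-\tau_i/u^2}(x))_{i},\ uf_1(-x),\ \Gamma(x)\big).
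\]
The gradient also vanishes unless $|f_1(x)-u|\le C/u$. Let $\bar\rho(x,y)^2$ be the sum of $\langle v,v'\rangle^2$, where $v$ runs over $k_x$, $k_{-x}$ and the two entries of $\lambda^{-1/2}\nabla k_x$, and $v'$ over the same vectors at $y$. Then $|\rho|\le\bar\rho$, and $\iint\bar\rho^2\le C/D$ by (\ref{schur}).

For jointly Gaussian vectors $N,N'$ and smooth $F_1,F_2$ with bounded gradients, we have the interpolation formula
\[
\operatorname{Cov}(F_1(N),F_2(N'))=\int_0^1\sum_{i,i'}\operatorname{Cov}(N_i,N'_{i'})\,\E_s[\partial_iF_1(N)\,\partial_{i'}F_2(N')]ds,
\]
where under $\E_s$ the cross-covariances are multiplied by $s$. In our case these are at most $u^2\bar\rho(x,y)$ in modulus. Two standard Gaussian variables with correlation at most $u^{-2}$ in modulus both lie within $C/u$ of $u$ with probability $O(\phi(u)^2/u^2)$. Hence
\[
|\operatorname{Cov}(\Xi(x),\Xi^t(y))|\le C\bar\rho(x,y)\phi(u)^2\qquad\text{if }|\rho(x,y)|\le u^{-2}.
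\]
For the product of the means we use $\iint\rho=0$. By (\ref{cov}), this shows that the integral of $\rho$ over $\{|\rho|\le u^{-2}\}$ is $O(u^8L^{-2})$. The contribution of this set to $\mathcal B$ is thus bounded in modulus by
\[
C\lambda^2u^6\phi(u)^2\Big(\frac1D+\frac{u^6}{L^2}\Big)\le C\Lambda_0\Big(\frac{u^4\Lambda_0}D+u^{11}\phi(u)\Big)=o(\Lambda_0).
\]

For any pair of points, the Gaussian tail bound for $f_1(x)+f_1^t(y)$, which has variance $2(1+t\rho)$, gives
\begin{equation}\label{dom}
\E[\Xi(x)\Xi^t(y)]\le C\frac{\phi(u)}ue^{-cu^2(1-t\rho)},\qquad1-t\rho\ge\max(1-t,1-|\rho|).
\end{equation}
Consider the symmetric difference of the sets $\{|\rho|>u^{-2}\}$ and $\{\theta\le1/L\}$. By (\ref{cov}) it has measure $O(u^8L^{-2})$, and $1-|\rho|\ge c$ on it. Its contribution is $O(\Lambda_0u^{12}e^{-cu^2})$ by (\ref{dom}). Up to $o(\Lambda_0)$, we may therefore restrict the integral $\mathcal B$ to $\{\theta\le1/L\}$.

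\emph{The term $\mathcal B$: close pairs.} Fix $x$ and write
\[
y=\pm x',\qquad x'=\exp_x\Big(\frac s{u\sqrt\lambda}\Big),\qquad t=1-\frac\tau{u^2},
\]
with $s\in\R^2$, $|s|\le u\sqrt\lambda/L$ and $0\le\tau\le u^2$. By isotropy,
\begin{equation}\label{close}
\frac{\mathcal B}{\Lambda_0}=o(1)+\sum_\pm\iint\frac{2\pi u}{\phi(u)}\,\rho(x,\pm x')\,\E[\Xi(x)\Xi^t(\pm x')]\,ds\,d\tau .
\end{equation}
By (\ref{cov}) and (\ref{dom}) the integrands are dominated by $Ce^{-c(|s|^2+\tau)}$. It remains to find their limits for fixed $s,\tau$.

Condition again on $(Z_0(x),\Gamma(x))=(z,g)$. For deterministic $v\in\mathcal H$ and times $t'=1-O(u^{-2})$, Gaussian regression gives
\begin{equation}\label{reg}
\langle B_1,v\rangle=O_P\big(u|\langle k_x,v\rangle|+|v|\big),\qquad\langle B^t_{t'}-B_1,v\rangle=O_P(|v|/u).
\end{equation}
Along the geodesic from $x$ to $x'$, the Hessian of $f_1$ has conditional mean $-\lambda u\,\mathrm{Id}+O(\lambda)$ and entries of variance $O(\lambda^2)$. Taylor's formula, in a parallel frame, yields
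\[
u(f_1(x')-f_1(x))=\langle g,s\rangle-\tfrac12|s|^2+o_P(1),\qquad\Gamma(x')=g-s+o_P(1).
\]
We have $|k_{x'}-k_x|=O(1/u)$ and $\langle g,s\rangle-\frac12|s|^2+\frac12|g-s|^2=\frac12|g|^2$. So (\ref{reg}) gives, for each fixed $\sigma\ge0$,
\[
\Gamma^t(x')=g-s+o_P(1),\qquad Z^t_\sigma(x')=u\big(f^t_{1-\sigma/u^2}(x)-u\big)+\tfrac12|g|^2+o_P(1).
\]
In the limit, $Z^t_\sigma(x')$ thus agrees with $Z_\sigma(x)$ for $\sigma\ge\tau$, and continues as an independent Brownian motion when $\sigma$ decreases from $\tau$.

Next, the vector $v=u(k_{x'}-k_{-x'}-k_x+k_{-x})$ involves only odd multipoles, and satisfies $|v|=O(\sqrt q)$ and $\langle k_x,v\rangle=O(q/u)$. Also $|k_{x'}-k_{-x'}|=2\sqrt q$. Hence, by (\ref{reg}),
\[
\Theta^t(\pm x')=\pm\Theta(x)+O_P(\sqrt q).
\]
Either $q\to0$, or $\kappa=\infty$ and $\Theta(x)\to+\infty$. In both cases $\eta(\Theta^t(\pm x'))-\eta(\pm\Theta(x))\to0$ in probability.

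By (\ref{jd}), the integrand of (\ref{close}) with the sign $+$ therefore converges to
\[
\E[\eta(\Theta)^2]\;\Q[\xi_\tau^2]\int\chi(g)\chi(g-s)dg .
\]
If $\kappa>0$, the integrand with the sign $-$ tends to zero, because $\eta(z)\eta(-z)=0$ for all $z$. If $\kappa=0$, it has the same limit as the first one. Indeed, then $\rho(x,-x')\to1$. Moreover, by (\ref{reg}), the odd multipoles contribute only $O_P(u^2q+u\sqrt q)=o_P(1)$ to $Z^t_\sigma(\pm x')$ and $\Gamma^t(\pm x')$, so that $\Xi^t(-x')-\Xi^t(x')=o_P(1)$. In all cases
\begin{equation}\label{B}
\frac{\mathcal B}{\Lambda_0}\to\E\big[\eta(\Theta)^2+\eta(\Theta)\eta(-\Theta)\big]\int_0^\infty\Q[\xi_\tau^2]d\tau .
\end{equation}

If $\kappa=0$, the expectations involving $\eta$ in (\ref{A}) and (\ref{B}) both equal $\frac12=\Phi(0)$. If $\kappa>0$, both tend to $\PP\{\Theta>0\}=\Phi(\kappa)$ as $\eta\uparrow\one_{(0,\infty)}$. Letting also $c_\chi\to0$, we get from Lemma \ref{dual}
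\[
\liminf\frac{H(u)}{\Lambda_0}\ge\Phi(\kappa)\mathcal D(\xi)\ge\Phi(\kappa)(1-\varepsilon),
\]
which proves (a).

(b) Put $\omega:=u_c(u_c-u)$, so that $\omega\to\infty$ and $\omega\le u_c^2$. Let
\[
v:=u_c-\sqrt\omega/u_c,\qquad r:=u/v\in(0,1).
\]
Then $v\ge u_c-1\to\infty$, and $v^4\Lambda(v)/D\to\infty$ by (\ref{elem}). With $r_0=u/u_c$, the identity $-sI'(s)=1-s^2$ gives
\[
0\le I(r_0)-I(r)\le(1-r_0^2)\log(u_c/v)\le C(1-r_0)^2/\sqrt\omega .
\]
So $I(r)\sim I(r_0)$, and it suffices to prove that $H(u)\ge DI(r)-o(D(1-r)^2)$.

\emph{The test function.} Set $a:=r^2/(1-r^2)$ and $\zeta:=(1-r^2)/r$, so that $\zeta^2=\int_0^1(a+1-t)^{-2}dt$. The field
\[
\widetilde f(x):=\frac1\zeta\int_0^1\frac{df_t(x)}{a+1-t}
\]
has the law of $f$. We apply Lemma \ref{dual} to
\[
\nu(x):=\frac{\zeta D}{4\pi\phi(v)}\one_{\{\widetilde f(x)>v\}} .
\]
Since $\E[f_1(x)\widetilde f(x)]=-2\zeta^{-1}\log r$ and $1-\Phi(v)\le\phi(v)/v$,
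\begin{equation}\label{A2}
\mathcal A\ge D(-2\log r-r\zeta)=2DI(r).
\end{equation}

The correlation of $\widetilde f(x)$ and $\widetilde f^t(y)$ is $\alpha\rho(x,y)$, where $\alpha=at/(a+1-t)$ increases from $0$ to $1$ and $\zeta^2dt=(a+\alpha)^{-2}d\alpha$. Two standard Gaussian variables with correlation $\varrho$ both exceed $v$ with probability
\[
(1-\Phi(v))^2+\phi(v)^2\int_0^\varrho p(s)ds,\qquad p(s):=\frac{e^{v^2s/(1+s)}}{\sqrt{1-s^2}} .
\]
Write $\operatorname{Av}$ for the average over $S^2\times S^2$. We have $\operatorname{Av}\rho=0$ and, by flatness, $\operatorname{Av}\rho^2=1/D$. Furthermore,
\[
\int_0^1\frac{\alpha\,d\alpha}{(a+\alpha)^2}=2I(r),\qquad\frac1{(a+\alpha)^2}\le\frac{(1-r^2)^2}{\alpha^2}.
\]
Splitting $p=1+(p-1)$, we find
\begin{equation}\label{B2}
\mathcal B\le2DI(r)+D^2(1-r^2)^2\operatorname{Av}\mathcal R(\rho),
\end{equation}
where, by Fubini's theorem,
\[
\mathcal R(\varrho):=|\varrho|\int_0^1\Big|\int_0^{\alpha\varrho}(p(s)-1)ds\Big|\frac{d\alpha}{\alpha^2}\le|\varrho|\,\Big|\int_0^\varrho\frac{|p(s)-1|}{|s|}\,|\varrho-s|\,ds\Big| .
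\]
By (\ref{A2}) and (\ref{B2}), it remains to show that $D\operatorname{Av}\mathcal R(\rho)\to0$.

\emph{The remainder.} For $|s|\le v^{-3}$ we have $|p(s)-1|\le Cv^2|s|$. Hence $\mathcal R(\varrho)\le C\varrho^2/v$ for $|\varrho|\le v^{-3}$, and the set $\{|\rho|\le v^{-3}\}$ contributes $O(1/v)$ to $D\operatorname{Av}\mathcal R(\rho)$.

For $-1<s\le\frac12$ we have $|p(s)-1|\le Cv^2e^{v^2/3}|s|$. For $\frac12\le s<1$ we have
\[
1\le p(s)\le(1-s)^{-1/2}e^{v^2/2-v^2(1-s)/4}.
\]
Using $\varrho-s\le1-s$ in the second range, we get for all $\varrho\in[-1,1]$
\[
\mathcal R(\varrho)\le Cv^2e^{v^2/3}+Cv^{-3}e^{v^2/2}e^{-v^2(1-\varrho)/8}.
\]
By (\ref{cov}), the set $\{|\rho|>v^{-3}\}$ has measure $O(v^{12}L^{-2})$, and the integral of $e^{-v^2(1-\rho)/8}$ over it is $O(v^{-2}L^{-2})$. Its contribution to $D\operatorname{Av}\mathcal R(\rho)$ is therefore at most
\[
CDL^{-2}v^{-5}e^{v^2/2}\le\frac{CD}{v^4\Lambda(v)}\to0 .
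\]
This completes the proof of (b).
\end{proof}

\section{Fluctuations and Almost Sure Bounds}

We can now assemble the results stated in the Introduction.

\medskip
\begin{proof}[Proof of Theorems \ref{T2} and \ref{T3}]
Parts (a) of Propositions \ref{up} and \ref{low} give Theorem \ref{T2}. By (\ref{elem}), Theorem \ref{T3}(i) is a special case of it. Parts (b) give the first claim of Theorem \ref{T3}(ii).

For the second claim, put $r=u/u_c$ and $\omega=u_c(u_c-u)$. Then $\Lambda(u)\ge\frac12re^{\omega/2}\Lambda(u_c)$, while $DI(r)\le\omega^2\Lambda(u_c)/r$ by (\ref{elem}). If $u\ge1$, then $r^{-2}\le\max(4,2\omega)$. Hence $DI(r)/\Lambda(u)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $f=\widetilde\beta_j$ and $L=\ell_j$, so that $s_j^2=4\log\ell_j+O(1)$. By the choice of $m_j$, we have $\Lambda(m_j)\to1$. By (\ref{elem}), $y^4\Lambda(y)\le e^{Cs_j}=o(L)$ for all $y\ge m_j-1$. Since $D\ge L$, Theorem \ref{T2} shows that $H(y)/\Lambda(y)\to1$ uniformly in $y\ge m_j-1$. Integrating (\ref{elem}), we get, uniformly in $t\ge-s_j$,
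\begin{equation}\label{exp}
\log H\Big(m_j+\frac t{s_j}\Big)=-t\Big(1+O\Big(\frac{\log s_j}{s_j^2}\Big)\Big)-\frac{t^2}{2s_j^2}+o(1).
\end{equation}
In particular,
\begin{equation}\label{gum}
\PP\{X_j\le t\}=\exp\{-(1+o(1))e^{-t}\}\qquad\text{uniformly for }|t|\le\sqrt{s_j},
\end{equation}
which proves convergence in law.

For large $j$ and $t\ge0$, (\ref{exp}) also gives
\[
\PP\{X_j>t\}\le Ce^{-t/2},\qquad\PP\{X_j\le-t\}\le\exp(-ce^{\min(t,s_j)/2}).
\]
Moreover $M_j\ge0$, because $\widetilde\beta_j$ integrates to zero, and so $X_j\ge-2s_j^2$. Every absolute moment of $X_j$ is therefore bounded in $j$, and all moments converge.

For fixed $a>0$ and $y\in\R$, (\ref{gum}) yields
\[
\PP\{X_j>a\log j\}\sim j^{-a},\qquad\PP\{X_j+\log\log j\le y\}=j^{-e^{-y}+o(1)} .
\]
The first probabilities are summable for $a>1$, and the second for $y<0$. For $a=1$ and for $y>0$, respectively, they are not summable, even along multiples of $3$. The fields $\widetilde\beta_{3j}$ involve disjoint sets of multipoles and are thus independent. The two Borel--Cantelli lemmas now give (\ref{as1}).

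Finally, almost surely $X_j=O(\log j)$, so that
\[
M_j^2=s_j^2+2\log s_j+2X_j+O(1)=4\log\ell_j+\log j+2X_j+O(1).
\]
Since $\log\log\ell_j=\log j+O(1)$, (\ref{as2}) follows from (\ref{as1}).
\end{proof}

\end{document}
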